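# Solving Monotone Complementarity Problems Using Proximal Perturbations of a Nonmonotone Reformulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proximal perturbation strategy seeks a zero of a reformulation $H$ of a complementarity problem by adding a proximal term to $H$ itself. Its convergence theory requires $H$ to be pseudo-monotone at a solution. We show that, for every continuous NCP function, this requirement fails on some positive definite linear complementarity problem. We then show that for the min map and the Fischer-Burmeister function it is not needed. With exactly solved subproblems, bounded parameters and a starting point in the box, the iterates converge on every solvable, continuous, monotone mixed complementarity problem in $\mathbb R^n$, and the residual is $o(k^{-1/2})$. Finite dimensionality is essential. For the Fischer-Burmeister function on the nonnegative orthant with a constant parameter $\lambda$, the iterates obey a dimension-independent bound if and only if $\lambda\le1$. For every $\lambda>1$ they diverge on a skew-symmetric problem in $\ell^2$.

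## 1 Introduction

Many complementarity solvers replace the problem by a system $H(x)=0$ and then reduce $\theta(x):=\frac12\|H(x)\|^2$. To help such solvers when they stall, (Billups 1996) proposed solving the sequence of perturbed systems

$$H(x^k)+\lambda_k(x^k-x^{k-1})=0,\qquad k=1,2,\dots \tag{1}$$

The earlier strategy of (Billups & Ferris 1997) perturbs the function $f$ that defines the problem. In contrast, (1) perturbs $H$, so its hypothesis also falls on $H$. The convergence proof needs a zero $x^*$ with

$$\langle H(x),x-x^*\rangle\ge0\quad\text{for all }x. \tag{2}$$

It is remarked in (Billups 1996), without proof, that many reformulations inherit this property from $f$. In Section 2 we show that no reformulation by a continuous NCP function does so, even for strictly convex quadratic programs. This leaves a basic question: does (1) solve monotone problems?

The theory of the proximal point algorithm does not settle it. The results of (Rockafellar 1976) and (Brézis & Lions 1978) require a monotone operator, and the min map is known to be monotone only under additional conditions on $f$, such as cocoercivity (Zhao & Li 2001). The nonmonotone results of (Pennanen 2002), (Gorbunov, Taylor, Horváth & Gidel 2023) and (Evens, Pas, Latafat & Patrinos 2023) allow $-\varrho\|H(x)\|^2$ on the right of (2), provided the $\lambda_k$ are small compared with $1/\varrho$. We will see that no single $\varrho$ serves for all monotone problems. Moreover, the purpose of (1) is to permit large $\lambda_k$, since these make the subproblems easy.

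We answer the question affirmatively for a class of reformulations that includes the min map and the Fischer-Burmeister function on any box. If $f$ is continuous and monotone, a solution exists, $x^0$ lies in the box and $\{\lambda_k\}$ is bounded, then the iterates converge to a solution. The residual decays at the rate that Brézis and Lions obtained for monotone operators. We need no Lipschitz condition on $f$, no strict feasibility and no bound on the solution set. We treat exactly solved subproblems only, and make no claim about the inexact stopping rule of the PROXI solver.

Section 3 constructs a potential that decreases along the iterates. For the min map, it is the regularized gap function of (Fukushima 1992), which has served as a Lyapunov function for $\dot x=-H(x)$ (Xia, Leung & Wang 2002, Pappalardo & Passacantando 2004). Our potential integrates the reformulation with respect to the function value. That idea appears for game dynamics in (Hofbauer & Sandholm 2009), and a related dual descent argument is used for the anisotropic proximal point algorithm in (Laude & Patrinos 2023).

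Descent of the potential does not by itself bound the iterates. Section 4 supplies the missing argument. We show that long periods of slow progress force the iterates to make loops, and that loops at well separated times have nearly orthogonal chords. Finite dimensionality then limits their number. The argument is similar in spirit to the length estimates of (Manselli & Pucci 1991). Section 5 shows that, for the Fischer-Burmeister function, dependence on the dimension cannot be avoided once a constant parameter exceeds one.

Superscripts index iterates and subscripts index components or scalars. The symbol $\|\cdot\|$ denotes the Euclidean norm, and $\mathbf 1$ is a vector of ones.

## 2 Background

Let $B:=\prod_i I_i$, where $I_i:=[l_i,u_i]\cap\mathbb R$ and $-\infty\le l_i<u_i\le\infty$. The problem MCP$(f,B)$ asks for $x\in B$ with $\langle f(x),y-x\rangle\ge0$ for all $y\in B$. We call $f$ *monotone* if $\langle f(x)-f(y),x-y\rangle\ge0$ on $B$.

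We consider reformulations $H_i(x):=\psi_i(x_i,f_i(x))$, and drop the index when discussing one coordinate. The *min map* uses

$$m(a,b):=\operatorname{mid}(a-l,\,a-u,\,b).$$

The *Fischer-Burmeister reformulation* (Fischer 1992), in the form for boxes given by (Billups 1995), uses

$$\psi(a,b):=\phi\bigl(a-l,\,-\phi(u-a,-b)\bigr),\qquad \phi(s,t):=s+t-\sqrt{s^2+t^2},$$

with $\phi(\infty,t):=t$. On $\mathbb R_+$ this is just $\phi(a,b)$. The sign of $\phi$ matters in (1), and we choose it to agree with the min map.

We first dispose of hypothesis (2). An *NCP function* is one that vanishes exactly when $a\ge0$, $b\ge0$ and $ab=0$.

**Proposition 2.1** *For every continuous NCP function $\psi$, there is a symmetric positive definite linear complementarity problem on $\mathbb R^2_+$ for which (2) fails at its unique solution.*

**Proof** If $\psi(1,-1)>0$, take $x^*=(0,2)$, $f(y)=y-x^*$ and $x=(0,1)$. Then $\langle H(x),x-x^*\rangle=-\psi(1,-1)<0$. If $\psi(1,-1)<0$, take

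$$x^*=(0,1-\epsilon),\qquad x=(2\epsilon,1),\qquad f(y)=\frac1{4\epsilon}\begin{pmatrix}5&-6\\-6&8\end{pmatrix}(y-x^*).$$

Then $f(x)=(1,-1)$, so $\langle H(x),x-x^*\rangle=\epsilon\,(2\psi(2\epsilon,1)+\psi(1,-1))$. This is negative for small $\epsilon>0$, because $\psi(0,1)=0$. □

The relaxed form of (2) also fails to hold uniformly. Let $x^*=0$ and $x=(\epsilon,1)$. Since $\langle(2,-\epsilon),x\rangle>0$, some positive definite linear $f$ has $f(x)=(2,-\epsilon)$. For both reformulations above, $\langle H(x),x\rangle=-\epsilon+O(\epsilon^2)$, while $\|H(x)\|^2=O(\epsilon^2)$.

The properties that we will use are collected in the following definition, where

$$P(a,b):=\int_0^b\psi(a,t)\,dt .$$

**Definition 2.2** *A continuous function $\psi:I\times\mathbb R\to\mathbb R$ is* admissible *with constant $\kappa\ge1$ if it is nondecreasing in each argument, has the same zeros as $m$, and satisfies, for all $a,a',z\in I$ and $b,b'\in\mathbb R$:*

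- *(A1) $|\psi(a,b)-\psi(a,b')|\le\kappa|b-b'|$;*
- *(A2) $|\psi(a,b)-\psi(a',b)|\ge|a-a'|/\kappa$ whenever $b\ge\max(a,a')-l$ or $b\le\min(a,a')-u$;*
- *(A3) $(b-\psi(a,b))(a-z)\le\kappa P(a,b)$.*

The definition is preserved when $\psi$ is replaced by $-\psi(-a,-b)$ on $-I$.

Suppose a nonnegative $\kappa$-Lipschitz function vanishes at one end of an interval and equals $g$ at the other. Then its integral is at least $g^2/(2\kappa)$. We call this the *triangle bound*. Since $\psi(a,0)=0$, it gives

$$\psi(a,b)^2/(2\kappa)\le P(a,b)\le b\,\psi(a,b). \tag{3}$$

**Proposition 2.3** *The min map is admissible with $\kappa=1$, and the Fischer-Burmeister reformulation is admissible with $\kappa=16$.*

**Proof** For the min map, $P=bm-m^2/2$. If $b>m$, then $m=a-l$ and $(b-m)(a-z)\le(b-m)m\le P$. The case $b<m$ is symmetric, and the other conditions are immediate.

For $s\ge0$, the function $\phi$ is nondecreasing in both arguments. Its slope in $t$ is at most 2, and is at least 1 for $t\le0$. Its slope in $s$ is at least $1/4$ for $s\le|t|$. Furthermore,

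$$\tfrac12\min(s,t)\le\phi(s,t)\le\min(s,t)\ \ (t\ge0),\qquad 2t\le\phi(s,t)\le t\ \ (t\le0),$$

$$0\le s\,(t-\phi(s,t))\le\min(t^2,s|t|)\quad(s<\infty).$$

Put $s:=a-l$, $\bar s:=u-a$ and $c:=-\phi(\bar s,-b)$, so that $\psi=\phi(s,c)\le c$ and $b\le c$. Monotonicity and (A1) are clear.

If $b\ge0$, then $c\le2b$ and $m/2\le\psi\le s$. If $b\le0$, then $m\le c\le m/2$ and $\psi\le m/2$. Also $\psi=0$ when $m=0$. Thus $\psi$ has the correct zeros, and $P\ge\frac12\int_0^bm(a,t)\,dt\ge bm/4$.

For (A2), let $a'<a$. If $b\ge a-l$, then $c\ge s$, so the slope of $\phi$ in its first argument gives a difference of at least $(a-a')/4$. If $b\le a'-u$, the two values of $c$ are nonpositive and differ by at least $(a-a')/4$. The slope in the second argument then gives the same bound.

For (A3), if $b>\psi$, then $s<\infty$ and

$$(b-\psi)(a-z)\le s(c-\psi)\le\min(c^2,s|c|)\le4bm.$$

If $b<\psi$, then $\bar s<\infty$ and

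$$(b-\psi)(a-z)\le\bar s(c-b)\le\min(b^2,\bar s|b|)\le bm.$$

In the last step, when $b>0$, we used that $b<\psi\le s$ implies $m=b$. Since $4bm\le16P$, the proof is complete. □

## 3 The Proximal Perturbation Strategy

From here on, we work under the following assumption.

**Assumption 3.1** *The function $f$ is continuous and monotone on $B$, and MCP$(f,B)$ has a solution $x^*$. Each $\psi_i$ is admissible with constant $\kappa$. The starting point $x^0$ lies in $B$, and $0<\lambda_k\le\Lambda$ for all $k$.*

We first check that the iterates are well defined. The uniqueness argument is the usual one for $P_0$ functions; see, for example, (Facchinei & Kanzow 1999).

**Lemma 3.2** *For $\bar x\in B$ and $\lambda>0$, the function $G(x):=H(x)+\lambda(x-\bar x)$ has exactly one zero $x\in B$, and $\|x-\bar x\|_\infty\le\kappa\|f(\bar x)\|_1/\lambda$.*

**Proof** Choose $R>\kappa\|f(\bar x)\|_1/\lambda$ and let $B_R:=\{y\in B:\|y-\bar x\|_\infty\le R\}$. By Brouwer's theorem, MCP$(G,B_R)$ has a solution $x$. With $d:=x-\bar x$, we have $d_iG_i(x)\le0$ for each $i$. Hence $d_if_i(x)\le0$ and $\lambda|d_i|\le|H_i(x)|\le\kappa|f_i(x)|$.

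By monotonicity, $\sum_i|d_i||f_i(x)|\le\|d\|_\infty\|f(\bar x)\|_1$. Considering the largest $|d_i|$ gives the stated bound, so the added constraints are inactive. If $x_i=l_i$, then $G_i(x)\le0$ because $\psi_i(l_i,\cdot)\le0$. Similarly, $G_i(x)\ge0$ if $x_i=u_i$. Thus $G(x)=0$.

If $y\ne x$, monotonicity gives an index with $y_i\ne x_i$ and $(y_i-x_i)(f_i(y)-f_i(x))\ge0$. For this index, $(y_i-x_i)(G_i(y)-G_i(x))>0$, so $G(y)\ne0$. □

The next lemma describes one coordinate of one step.

**Lemma 3.3** *Let $h=\psi(a,b)$ and $h'=\psi(a',b')$, where $a-a'=\gamma h'$ and $\gamma\ge1/\Lambda$. Define*

$$D:=P(a,b)-P(a',b')-h'(b-b').$$

*Then $D\ge(h-h')^2/(4\kappa)$ and $P(a,b)\le3\kappa h^2+(1+2\kappa\Lambda)D$.*

**Proof** By (3),

$$D\ge P(a,b)-h'b. \tag{4}$$

By symmetry we may assume that $h'\ge0$. If $h'b\le0$, then

$$D\ge P(a,b)+\int_0^{b'}(h'-\psi(a',t))\,dt\ge P(a,b)+\frac{h'^2}{2\kappa},$$

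and both claims follow from (3).

Otherwise $h'>0$, $b>0$ and $a'<a$, and

$$D=\int_0^b\bigl(\psi(a,t)-\psi(a',t)\bigr)dt+\int_{b'}^b\bigl(\psi(a',t)-h'\bigr)dt. \tag{5}$$

The first integrand is a difference of nondecreasing $\kappa$-Lipschitz functions, so it is $\kappa$-Lipschitz. By the triangle bound, the two integrals are at least $(h-\psi(a',b))^2/(2\kappa)$ and $(\psi(a',b)-h')^2/(2\kappa)$. This proves the first claim.

If $b\le2(a-l)$, then (A3) with $z=a-b/2$, together with (3), gives $b\le(1+2\kappa)h$. Hence $P(a,b)\le3\kappa h^2$.

If $b>2(a-l)$, then by (A2) the first integrand in (5) is at least $h'/(\kappa\Lambda)$ on $[b/2,b]$. Hence $h'b\le2\kappa\Lambda D$, and (4) gives the second claim. □

We now define the potential

$$\Phi(x):=\sum_iP_i(x_i,f_i(x)).$$

By (3), it is nonnegative and vanishes exactly at solutions. We abbreviate

$$h^k:=H(x^k),\quad f^k:=f(x^k),\quad \gamma_k:=1/\lambda_k,\quad \Phi_k:=\Phi(x^k),\quad \delta_k:=\Phi_{k-1}-\Phi_k .$$

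Since $x^{k-1}-x^k=\gamma_kh^k$, for every $z$ we have

$$\|x^k-z\|^2+\|x^k-x^{k-1}\|^2=\|x^{k-1}-z\|^2-2\gamma_k\langle h^k,x^k-z\rangle. \tag{6}$$

**Proposition 3.4** *The sequence $\{\Phi_k\}$ is nonincreasing, and $\|h^k\|^2\le2\kappa\Phi_k$. There is a constant $K\ge\max(2\kappa,\Lambda)$, depending only on $\kappa$ and $\Lambda$, such that for $k\ge1$,*

$$\|h^k-h^{k-1}\|^2\le K\delta_k,\qquad \Phi_k\le K(\|h^k\|^2+\delta_k), \tag{7}$$

$$\langle h^k-h^t,x^k-x^t\rangle\ge-K\Phi_k\quad(t\ge k), \tag{8}$$

$$\gamma_k\Phi_k\le\|x^k-x^{k-1}\|^2/(4\kappa)+3\kappa^2\Phi_{k-1}, \tag{9}$$

$$\|x^k-x^*\|^2+\tfrac12\|x^k-x^{k-1}\|^2\le\|x^{k-1}-x^*\|^2+K\Phi_{k-1}. \tag{10}$$

**Proof** The bound on $\|h^k\|$ is (3). Monotonicity of $f$ gives

$$\langle h^k,f^k\rangle\le\langle h^k,f^{k-1}\rangle. \tag{11}$$

Apply Lemma 3.3 to each coordinate of step $k$. By (11), $\delta_k\ge\sum_iD_i$. Therefore $\|h^k-h^{k-1}\|^2\le4\kappa\delta_k$ and $\Phi_k\le\Phi_{k-1}\le3\kappa\|h^{k-1}\|^2+(1+2\kappa\Lambda)\delta_k$. These imply (7).

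By (A3), $\langle f(x)-H(x),x-z\rangle\le\kappa\Phi(x)$ for $x,z\in B$. Adding the same inequality with $x$ and $z$ exchanged, and using monotonicity, we get

$$\langle H(x)-H(z),x-z\rangle\ge-\kappa(\Phi(x)+\Phi(z)). \tag{12}$$

This proves (8). Next, by (3), (11) and (A3),

$$\gamma_k\Phi_k\le\langle f^{k-1},x^{k-1}-x^k\rangle\le\|h^{k-1}\|\,\|x^k-x^{k-1}\|+\kappa\Phi_{k-1},$$

and Young's inequality gives (9). Finally, (12) with $z=x^*$ bounds the last term of (6) by $2\kappa\gamma_k\Phi_k$. Substituting (9) proves (10). □

## 4 The Convergence Argument

By (10), it suffices to show that $\sum_k\Phi_k<\infty$. In this section, $C$ denotes a positive constant that depends only on $K$ and may change from line to line. In particular, it does not depend on $n$.

We may assume that $\Phi_0>0$. Put $\beta:=2^{-13}K^{-6}$ and $q:=1-\beta$, and divide the iteration into *stages* as follows. Let $k_0:=0$ and $r_j:=\Phi_{k_j}^{1/2}$, and let $k_{j+1}$ be the first index $k$ with $\Phi_k\le qr_j^2$. Stage $j$ consists of the indices $k_j\le k<k_{j+1}$. If some $r_j$ vanishes, the iterates are constant from $k_j$ on, and we keep only the earlier stages. Define

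$$N_j:=k_{j+1}-k_j-1,\qquad \rho_j:=\max\Bigl(r_0,\ \max_{i\le j}\|x^{k_i}-x^*\|\Bigr).$$

We do not yet know that $N_j$ is finite.

For $k_j<k<k_{j+1}$ we have $\delta_k\le\beta r_j^2$ and $\Phi_k\ge qr_j^2$. Thus, by (7),

$$\|h^k\|^2\ge r_j^2/(2K). \tag{13}$$

Given a finite $N$ with $1/\beta\le N\le N_j$, let

$$L:=\lfloor16K^2\sqrt N\rfloor\le N,\qquad W:=\lfloor N/L\rfloor\ge N/(2L).$$

Put $p_0:=k_j$, and let $p_{s+1}$ be the first $p$ with $\gamma_{p_s+1}+\dots+\gamma_p\ge L/K$. For $0\le s<W$, we call the steps $p_s<k\le p_{s+1}$ a *window*. Since $\gamma_k\ge1/K$, a window has at most $L$ steps, so $p_W\le k_j+N$.

A window is *good* if $\Phi$ decreases across it by at most $2\beta r_j^2/W$. The total decrease across all the windows is at most $\beta r_j^2$, so at least half of them are good.

**Lemma 4.1** *Every good window satisfies*

$$\|x^{p_{s+1}}-x^{p_s}\|^2\ge8KNr_j^2. \tag{14}$$

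*Moreover, every stage is finite, and*

$$N_jr_j^2\le C\rho_j^2,\qquad \|x^k-x^*\|\le C\rho_j\quad(k_j\le k\le k_{j+1}). \tag{15}$$

**Proof** For $k$ in a good window, (7) and the Cauchy-Schwarz inequality give

$$\|h^k-h^{p_s+1}\|^2\le\frac{2LK\beta r_j^2}{W}\le\frac{4K\beta L^2r_j^2}{N}\le\frac{r_j^2}{8K}.$$

By (13), each such $h^k$ has a component of at least $r_j/\sqrt{8K}$ in the direction of $h^{p_s+1}$. The step lengths $\gamma_k$ sum to at least $L/K\ge8K\sqrt N$, and (14) follows.

On the other hand, (10) bounds the left side of (14) by $4(\rho_j^2+KNr_j^2)$. Hence $KNr_j^2\le\rho_j^2$ for every finite $N$ with $1/\beta\le N\le N_j$. Thus either $N_j<1/\beta$ or $KN_jr_j^2\le\rho_j^2$. Since $r_j\le\rho_j$, this and (10) prove (15). □

Put $e_j:=N_jr_j^2/\rho_j^2$. We have just shown that these numbers are bounded. The next lemma, which is the only place where the dimension enters, shows that few of them can be large.

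**Lemma 4.2** *For $0<\epsilon\le1/2$, at most $Cn^2\log(n/\epsilon)$ stages have $e_j\ge\epsilon$.*

**Proof** Let $\eta:=c\epsilon/n$, where $c\le1/(128K^3)$ will be chosen below and will depend only on $K$. By (15), the iterates of any stage $j$ can be covered by $M$ sets of diameter at most $\eta\rho_j$, where $M\le(C/\eta)^n$ is independent of $j$. Let $J$ be the least positive integer with $q^{J/2}\le\eta/M$.

Consider a stage $j\ge J$ with $e_j\ge\epsilon$. Since $r_j^2\le q^j\rho_j^2$, we have

$$\sqrt{N_j}\ge\sqrt\epsilon\,q^{-J/2}\ge128K^3M.$$

We may therefore form the windows with $N=N_j$, and $W\ge\sqrt{N_j}/(32K^2)\ge4M$.

One of the covering sets contains the initial points of $g\ge W/(2M)\ge2$ good windows. Two of these windows have indices $s<s'$ with $s'-s\le W/(g-1)\le4M$. Write $p:=p_s$, $p':=p_{s+1}$, $p'':=p_{s'}$ and $v^j:=x^{p'}-x^p$. Then, using (14),

$$\|v^j\|^2\ge\epsilon\rho_j^2,\qquad\|x^{p''}-x^p\|\le\eta\rho_j. \tag{16}$$

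Thus the iterates from $p$ to $p''$ form a nearly closed loop with a long chord $v^j$.

By (13) and (15), each $\gamma_k=\|x^k-x^{k-1}\|/\|h^k\|$ in a window is at most $C\rho_j/r_j$, and so is $L$. The sum of the $\gamma_k$ over a window exceeds $L/K$ by at most its last term. Hence

$$\sum_{p<k\le p''}\gamma_k\le CM\rho_j/r_j. \tag{17}$$

Now let $z=x^t$ be an iterate in a stage $i\ge j+J$. Then $r_i\le q^{J/2}r_j$ and $r_j\le q^{J/2}\rho_i$. For $p<k\le p''$, (6) and (8) give

$$\begin{aligned}\|x^k-z\|^2-\|x^{k-1}-z\|^2&\le2\gamma_k\bigl(\|h^t\|\,\|x^k-z\|+K\Phi_k\bigr)\\&\le C\gamma_k(r_i\rho_i+r_j^2)\le C\gamma_kq^{J/2}r_j\rho_i .\end{aligned}$$

By (17), $\|x^k-z\|^2$ increases by at most $C\eta\rho_i\rho_j$ from $p$ to $p'$, and likewise from $p'$ to $p''$. By (16), its values at $p$ and $p''$ differ by at most $C\eta\rho_i\rho_j$. Consequently,

$$\bigl|\,\|x^{p'}-z\|^2-\|x^p-z\|^2\bigr|\le C\eta\rho_i\rho_j .$$

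Suppose that $e_i\ge\epsilon$ as well. Apply this inequality with $z$ equal to each endpoint of the chord $v^i$, and subtract. We obtain

$$|\langle v^i,v^j\rangle|\le C\eta\rho_i\rho_j\le\frac{Cc}{n}\,\|v^i\|\,\|v^j\|.$$

The constant $C$ here does not depend on $c$, so we can choose $c$ with $Cc\le1/2$.

Any $n+1$ vectors with pairwise cosines of absolute value at most $1/(2n)$ have, after normalization, a strictly diagonally dominant Gram matrix. This is impossible in $\mathbb R^n$. So each residue class modulo $J$ contains at most $n$ stages $j\ge J$ with $e_j\ge\epsilon$. The total count is at most $(n+1)J$, and $J\le Cn\log(n/\epsilon)$. □

Our main convergence result follows. In it, $t_k:=\sum_{j=1}^k1/\lambda_j$.

**Theorem 4.3** *Under Assumption 3.1, the iterates (1) are uniquely defined in $B$, and:*

1. *$\{x^k\}$ converges to a solution of MCP$(f,B)$.*
2. *$\theta(x^k)=o(1/t_k)$. In particular, $\|H(x^k)\|=o(k^{-1/2})$.*
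3. *There is a constant $C$, depending only on $\kappa$ and $\Lambda$, such that for all $k$,*

$$\|x^k-x^*\|^2+t_k\theta(x^k)\le e^{Cn^2\log(2n)}\bigl(\|x^0-x^*\|^2+\Phi(x^0)\bigr).$$

**Proof** Since $e_j\le C$, applying Lemma 4.2 with $\epsilon=2^{-s}$, $s=1,2,\dots$, gives $\sum_je_j\le Cn^2\log(2n)$. By (10),

$$\rho_{j+1}^2\le\rho_j^2(1+Ke_j+Kq^j).$$

Hence $\sup_j\rho_j^2\le e^{Cn^2\log(2n)}\rho_0^2$, and

$$\sum_k\Phi_k\le\sum_j(N_j+1)r_j^2\le e^{Cn^2\log(2n)}\rho_0^2 .$$

Summing (10) and then (9) gives bounds of the same form for $\|x^k-x^*\|^2$, $\sum_k\|x^k-x^{k-1}\|^2$ and $\sum_k\gamma_k\Phi_k$.

Since $\theta(x^k)\le\kappa\Phi_k$ and $\Phi_k$ is nonincreasing, item 3 follows. For $j<k$ we have $(t_k-t_j)\Phi_k\le\sum_{i>j}\gamma_i\Phi_i$, and $t_k\ge k/\Lambda$. Letting $k\to\infty$ and then $j\to\infty$ proves item 2.

The bounded sequence $\{x^k\}$ has an accumulation point $\bar x$, which is a solution by continuity of $H$. Inequality (10) holds with $\bar x$ in place of $x^*$, and its error terms are summable. Thus $\|x^k-\bar x\|$ converges, and its limit must be zero. □

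## 5 The Role of the Dimension

One may wonder whether a Fejér-type inequality could replace Lemma 4.2 and remove the dependence on $n$. We answer this for constant parameters $\lambda_k=\lambda=1/\gamma$. Write $w^k:=f^k-h^k$.

For the min map, the answer is yes. The following is a discrete counterpart of the Lyapunov estimate of (Xia, Leung & Wang 2002).

**Proposition 5.1** *Under Assumption 3.1, the min map iterates with constant $\lambda$ satisfy*

$$\|x^k-x^*\|^2\le\|x^0-x^*\|^2+2(1+1/\lambda)\Phi(x^0).$$

**Proof** The point $y^k:=x^k-h^k$ is the projection of $x^k-f^k$ onto $B$, so $\langle w^k,y-y^k\rangle\ge0$ for $y\in B$. In particular, $s_k:=\langle w^k,h^k\rangle\ge0$. Also, $\Phi_k=s_k+\frac12\|h^k\|^2$.

Since $y^k-y^{k-1}=h^{k-1}-(1+\gamma)h^k$, we have $\langle w^{k-1},h^k\rangle\le s_{k-1}/(1+\gamma)$. Substituting into (11) gives $\delta_k\ge\gamma s_{k-1}/(1+\gamma)$. Hence $\gamma\sum_ks_k\le(1+\gamma)\Phi_0$.

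Finally, $0\le\langle f^k,x^k-x^*\rangle\le\langle h^k,x^k-x^*\rangle+s_k$, and the result follows by summing (6). □

For the Fischer-Burmeister function, the answer changes at $\lambda=1$.

**Theorem 5.2** *Let $B=\mathbb R^n_+$, let $H_i(x)=\phi(x_i,f_i(x))$, and let $\lambda$ be constant.*

1. *If $\lambda\le1$ and Assumption 3.1 holds, then $\|x^k-x^*\|^2\le C(\|x^0-x^*\|^2+\Phi(x^0))$ for all $k$, where $C$ depends only on $\lambda$.*
2. *If $\lambda>1$, there is $\alpha>0$ with the following property. For every $n=3^m$, there are a skew-symmetric matrix $A$ with $\|A\|<1$ and a point $x^0>0$ such that the iterates for $f(x)=Ax$ satisfy $\lim_k\|x^k\|\ge n^\alpha\|x^0\|$.*

In item 2, $x^*=0$ is a solution and $\Phi(x^0)\le2\|x^0\|^2$, so no bound like that of item 1 can hold.

**Proof** For $a\ge0$, let $h=\phi(a,b)$ and $w=b-h$. Then

$$w\ge0,\qquad 2w(a-h)=h^2. \tag{18}$$

*Item 1.* By (18),

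$$0\le\langle f^k,x^k-x^*\rangle\le\langle h^k,x^k-x^*\rangle+\tfrac12\|h^k\|^2+\langle w^k,h^k\rangle.$$

Since $\gamma\ge1$, (6) gives

$$\|x^k-x^*\|^2\le\|x^{k-1}-x^*\|^2+2\gamma\langle w^k,h^k\rangle. \tag{19}$$

We claim that, in the notation of Lemma 3.3,

$$hw\le32D+|h|\sqrt{32D}.$$

Only $h>0$ needs proof. If $h'\le h/4$, concavity of $\phi$ gives $P(a,b)\ge bh/2$, so $D\ge bh/4\ge wh/4$ by (4).

If $h'>h/4$, then $a-a'\ge h/4$. For $t\in[b/2,b]$, concavity gives

$$\phi(a,t)-\phi(a',t)\ge\frac h4\Bigl(1-\frac a{\sqrt{a^2+t^2}}\Bigr)\ge\frac h4\cdot\frac{w^2}{4b^2}.$$

By (5), $D\ge hw^2/(32b)$. As $b=w+h$, this says that $(hw)^2\le32D(hw+h^2)$, and the claim follows.

Thus $\langle w^k,h^k\rangle\le32\delta_{k+1}+\|h^k\|\sqrt{32\delta_{k+1}}$. By (15) and the Cauchy-Schwarz inequality, the sum of these upper bounds over stage $i$ is at most $C\rho_ir_i$. Since $\sum_ir_i\le C\rho_0$, summing (19) gives $\rho_j^2\le\rho_0^2+C\rho_j\rho_0$. Hence $\rho_j\le C\rho_0$, and (15) completes the proof.

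*Item 2.* Fix $\nu\in(1,\lambda)$. Let $v\in\mathbb R^3$ have mean 1 and satisfy $\|v-\mathbf 1\|^2=3\sigma^2$, where $\sigma>0$ is small and depends only on $\lambda$ and $\nu$. Put $\bar\mu:=1+\nu\sigma^2/2$.

We construct skew-symmetric matrices $A_m$ of order $3^m$ with $\|A_m\|<1$ and kernel spanned by $\mathbf 1$, such that the iterates from $v^{\otimes m}$ converge to $g_m\mathbf 1$ with $g_m\ge\bar\mu^m$. This suffices, because $\|v^{\otimes m}\|=3^{m/2}(1+\sigma^2)^{m/2}$ and $\bar\mu>\sqrt{1+\sigma^2}$.

Note that if $A$ is skew-symmetric and $A\mathbf 1=0$, then $Ax\ge0$ implies $Ax=0$. The solutions are therefore the nonnegative vectors in the kernel.

Begin with $A_0=0$ and $g_0=1$. Given $A_m$, let

$$A(\omega):=A_m\otimes I_3+\omega\,I\otimes S,\qquad S:=\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix}.$$

Its eigenvalues are those of $A_m$, shifted by $0$ or $\pm i\sqrt3\,\omega$. For small $\omega>0$, its norm is less than one and its kernel is spanned by $\mathbf 1$. By Theorem 4.3, its iterates converge to some $\mu_\infty\mathbf 1$.

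The iteration is positively homogeneous, so we may start from $g_m^{-1}v^{\otimes m}\otimes v$. It remains to show that $\mu_\infty\ge\bar\mu$ for small $\omega>0$.

Regard $x$ as an array with three columns. Let $z^k$, $\bar h^k$ and $\bar w^k$ in $\mathbb R^3$ be the column means of $x^k$, $h^k$ and $w^k$. Let $\mu_k$ be the mean of $z^k$, and put $\zeta^k:=z^k-\mu_k\mathbf 1$ and $\Delta_k:=\mu_k-\mu_{k-1}$. Since $\mathbf 1^\top A_m=0$,

$$z^k-z^{k-1}=-\gamma\bar h^k=-\gamma\omega Sz^k+\gamma\bar w^k .$$

As $\bar w^k\ge0$, we get $3\Delta_k=\gamma\|\bar w^k\|_1\ge0$. Projecting onto $\mathbf 1^\perp$ and using the skew-symmetry of $S$ gives

$$\|\zeta^k\|\le\|\zeta^{k-1}\|+3\Delta_k,\qquad \|\zeta^{k-1}\|^2-\|\zeta^k\|^2\le\gamma^2\|\bar h^k\|^2+6\|\zeta^k\|\Delta_k. \tag{20}$$

Let $X$ be the compact set of nonnegative arrays with mean at most $\bar\mu$. When $\omega=0$, every solution has constant columns. By compactness, there is $\tau>0$ with the following property: if $x\in X$, $0\le\omega\le\tau$ and $\Phi(x)\le\tau$, then each entry of $x-H(x)$ exceeds the corresponding column mean of $x$ by at most $\sigma^3$.

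When $\omega=0$, the columns evolve independently and $x^k\to\mathbf 1\otimes v$. So for some $T$,

$$\Phi_T<\tau,\qquad|\mu_T-1|<\sigma^3,\qquad\|\zeta^T-(v-\mathbf 1)\|<\sigma^3 .$$

The bound and the uniqueness in Lemma 3.2 imply that $x^T$ depends continuously on $\omega$. Thus these inequalities persist for small $\omega\in(0,\tau]$.

Fix such an $\omega$, and suppose that $\mu_\infty<\bar\mu$. Then all the iterates lie in $X$, and

$$\sum_{k>T}\Delta_k\le\nu\sigma^2/2+\sigma^3 .$$

In what follows, the implied constants depend only on $\lambda$, and not on $m$ or $\omega$. For $k>T$, the first part of (20) gives $\|\zeta^k\|=O(\sigma)$. Since $\Phi_k<\tau$, every entry of $x^k-h^k$ is at most $1+O(\sigma)$. By (18) and Jensen's inequality,

$$\gamma^2\|\bar h^k\|^2\le2(1+O(\sigma))\,\gamma^2\|\bar w^k\|_1=6\gamma(1+O(\sigma))\Delta_k .$$

Now sum the second part of (20) over $k>T$. Since $\zeta^k\to0$,

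$$3\sigma^2-O(\sigma^4)\le\|\zeta^T\|^2\le(6\gamma+O(\sigma))(\nu\sigma^2/2+\sigma^3)=3\gamma\nu\sigma^2+O(\sigma^3).$$

Because $\gamma\nu<1$, this is false for sufficiently small $\sigma$, independently of $m$. Hence $\mu_\infty\ge\bar\mu$, and we take $A_{m+1}:=A(\omega)$. □

**Corollary 5.3** *For every $\lambda>1$, there are a bounded skew-symmetric operator $A$ on $\ell^2$ and a nonnegative $x^0\in\ell^2$ such that the Fischer-Burmeister iterates for $f(x)=Ax$ on the nonnegative cone lie in $\ell^2$ and satisfy $\|x^k\|\to\infty$, although $0$ is a solution.*

**Proof** Take the direct sum of the examples in Theorem 5.2 for $m\ge1$, scaling the $m$th starting point to have norm $1/m$. The blocks evolve independently. Applying (10) to each block, with $x^*=0$ and $\Phi(x)\le2\|x\|^2$, shows that every iterate lies in $\ell^2$. Finally, $\liminf_k\|x^k\|\ge3^{\alpha m}/m$ for every $m$. □

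For the Fischer-Burmeister function with $\lambda>1$, the best constant in item 3 of Theorem 4.3 thus lies between a positive power of $n$ and $e^{Cn^2\log(2n)}$. We do not know its true order.
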